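# Minimax Rates for Federated Causal Inference with Latent Confounders and Random Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** CausalRFF is a federated causal model in which the proxies, the treatment and the outcome depend on a latent Gaussian confounder through $B$ random Fourier frequencies. The known minimax lower bound for its parameters has order $1/n$, and no upper bound accompanies it. We show that this risk does not decrease with the sample size at all, and then study the quantities that can be learned. (1) For almost every draw of the frequencies, the first $O(B)$ moments determine *every* proxy mechanism up to a reflection of the confounder, and at least $2B$ moments are needed. (2) The minimax rate for the proxy mechanism is exactly $n^{-1/(2\kappa)}$, where $\kappa$ is a rational number between $2B$ and an absolute multiple of $B$. (3) Every estimator of the average treatment effect has worst-case error at least of order $n^{-1/(8B-4)}$. When the proxies and the frequencies both outnumber the latent dimensions, the effect is nevertheless identified and estimable at rate $n^{-1/2}$ at almost every parameter value.

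## 1 Introduction

Institutions that fit a causal model together need to know what their data can support: *How many records does it take to learn the influence of a confounder that nobody observes? How much do the records of another institution help?*

Vo, Lee and Leong (2023) study these questions for CausalRFF, a model introduced by Vo et al. (2022). There are $m$ sources with sample sizes $n_{\mathsf s}$, transfer coefficients $\lambda^{\mathsf s,\mathsf v}$, $d_x$ proxies and $B$ frequencies. Their main guarantee for the latent-variable model (their Lemma 3) is

$$
\inf_{\hat\theta}\sup_{P}\mathbb E_P\|\hat\theta-\theta(P)\|\ \ge\ \frac{\sqrt{m(d_x+3)}\,\log(2\sqrt m)}{64\sqrt B\,\sum_{\mathsf s}n_{\mathsf s}\big(1+\sum_{\mathsf v\ne\mathsf s}\lambda^{\mathsf s,\mathsf v}\big)^2}.\tag{1}
$$

This bound decays faster than the parametric rate and becomes smaller as frequencies are added. It also leaves open whether anything in the model can be estimated consistently. We ask what the true rates are, and obtain the following answers.

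- The left side of (1), over a ball of radius $R$, equals $R$ for all sample sizes (Lemma 1). The cause is an elementary reflection symmetry, so we go on to losses that ignore it.
- The proxy mechanism is identified up to this reflection, with no condition on its coefficients. The number of moments required is $\Theta(B)$ (Theorem 1).
- Its minimax rate is $n_{\mathsf s}^{-1/(2\kappa)}=n_{\mathsf s}^{-\Theta(1/B)}$, with upper and lower bounds that match up to constants. We also give an explicit lower bound in which the transfer coefficients appear to the power $4B$ (Theorem 2).
- Causal effects have worst-case error at least of order $n_{\mathsf s}^{-1/(8B-4)}$ (Theorem 3). With enough proxies and frequencies, the error is $O(n_{\mathsf s}^{-1/2})$ at almost every fixed parameter (Theorem 4).

## 2 Related Work

**On federated causal inference:** Guo et al. (2026) survey the area, including the lower bounds for CausalRFF. We know of no earlier improvement of (1). Vo, Lee and Leong (2023, Lemma 4) also treat two auxiliary regressions without latent variables. These are generalized linear models, for which Lee and Courtade (2020) give minimax lower bounds, and we do not revisit them.

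**On latent confounders:** Louizos et al. (2017) show that causal effects are identified once the joint law with the confounder is recovered. Rissanen and Marttinen (2021) show that fitting such models need not give consistent effects. Latent-variable models with random Fourier features also appear in Gundersen et al. (2021).

For polynomial maps of a Gaussian vector, Chen et al. (2022) recover the coefficients in smoothed settings and prove an exponential worst-case sample bound. Identification of every polynomial up to rotation is false (Grünbaum, 1975), although it holds given moments of correlated copies (Assaad, 2026). Theorem 1 covers every coefficient vector and uses a single scalar output.

**On moments and minimax rates:** Heinrich and Kahn (2018) and Wu and Yang (2020) determine the slow minimax rates for finite mixtures. We use their moment-matching approach, and our estimator follows the denoised method of moments of Wu and Yang. Balanov et al. (2026) relate moment order to sample complexity for generic signals in weak-signal latent-variable models.

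Belkin and Sinha (2010) use the Hilbert basis theorem and real algebraic geometry to learn families with polynomial moments at some polynomial rate. We use that idea to define $\kappa$. It neither identifies the equivalent parameters nor bounds the exponent, and these are the main tasks here. For them we use a dominant-term argument from tropical geometry (Maclagan and Sturmfels, 2015) and the sampling argument of Clarkson and Shor (1989).

## 3 The Model and Its Risks

### 3.1 Problem Formulation and the Quantities of Interest

We use the model for which (1) is derived. Let

$$
\phi(z)=B^{-1/2}\big(\cos\omega_1^\top z,\dots,\cos\omega_B^\top z,\ \sin\omega_1^\top z,\dots,\sin\omega_B^\top z\big)^\top,\qquad z\in\mathbb R^{d_z}.
$$

Norms are Euclidean or Frobenius, so $\|\phi(z)\|=1$. Source $\mathsf s$ has parameters $\theta^{\mathsf s}=[\theta_x^{\mathsf s},\theta_w^{\mathsf s},\theta_{y0}^{\mathsf s},\theta_{y1}^{\mathsf s}]\in\mathbb R^{2B\times(d_x+3)}$. Its structural functions are

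$$
f_c(z)=(\vartheta_c^{\mathsf s})^\top\phi(z),\qquad \vartheta^{\mathsf s}=\sum_{\mathsf v}\lambda^{\mathsf s,\mathsf v}\theta^{\mathsf v},\qquad c\in\{x,w,y0,y1\},
$$

where $\lambda^{\mathsf s,\mathsf s}=1$ and $\lambda^{\mathsf s,\mathsf v}\in[0,1]$. It holds $n_{\mathsf s}\ge1$ independent records $(X,W,Y)$ generated by

$$
Z\sim\mathsf N(0,\sigma_z^2I),\quad X=f_x(Z)+\sigma_x\varepsilon,\quad W\mid Z\sim\mathsf{Bern}\big(\varphi(f_w(Z))\big),\quad Y=f_{yW}(Z)+\sigma_y\varepsilon'.
$$

Here $\varphi$ is the logistic function, the noises are independent standard Gaussians, and the sources are independent. The frequencies, the positive variances and $\Lambda=(\lambda^{\mathsf s,\mathsf v})$ are known.

The class of distributions in (1) is left unspecified, but its proof uses parameters near the origin. All our suprema are over $\|\theta\|\le R$ for a fixed $R>0$. All infima are over estimators that may see the raw data of every source.

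The average and conditional average treatment effects in source $\mathsf s$ are

$$
\tau^{\mathsf s}=\mathbb E[f_{y1}(Z)-f_{y0}(Z)],\qquad \tau^{\mathsf s}(x)=\mathbb E[f_{y1}(Z)-f_{y0}(Z)\mid X=x].
$$

Let $J$ change the sign of all sine coefficients. This amounts to replacing $Z$ by $-Z$, so it preserves the law of the data and both effects. For vectors or matrices with $2B$ rows, define the pseudometric

$$
\operatorname{dist}(a,a')=\min\{\|a-a'\|,\ \|a-Ja'\|\}.
$$

### 3.2 Assumptions

**Assumption 1.** The frequencies are drawn from a distribution with a joint Lebesgue density and then held fixed. Results that use this assumption hold for almost every draw.

**Assumption 2.** The matrix $\Lambda$ is invertible.

Assumption 1 covers the Gaussian, Laplacian and Matérn kernels. Assumption 2 holds for almost all transfer coefficients and is used only in lower bounds. Positive constants $c,C$ may depend on the fixed ingredients of the model, including the frequencies and $R$, but never on the sample sizes.

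### 3.3 The Risk of the Full Parameter Vector

**Lemma 1 (The risk in (1)).** *For all frequencies, transfer coefficients and sample sizes,*

$$
\inf_{\hat\theta}\sup_\theta\mathbb E\|\hat\theta-\theta\|=R,\qquad \inf_{\hat\vartheta_w}\sup_\theta\mathbb E\operatorname{dist}(\hat\vartheta_w,\vartheta_w^{\mathsf s})\ge R/2 .
$$

*Proof.* Let $\theta_w^{\mathsf s}$ have norm $R$ and only sine coefficients, and set everything else to zero. In every source $f_w$ is odd, so $W\sim\mathsf{Bern}(1/2)$ and $(X,Y)$ is independent noise. Thus $\theta$, $-\theta$ and $0$ give the same data distribution. The triangle inequality gives both lower bounds, and $\hat\theta=0$ attains the first. ∎

So the treatment coefficients cannot be learned uniformly, even up to reflection. We next show that the proxy coefficients can.

## 4 Learning the Proxy Mechanism

### 4.1 Identification

For $a,a'\in\mathbb R^{2B}$, write $\mu_k(a)=\mathbb E[(a^\top\phi(Z))^k]$ and $\Delta_k(a,a')=\mu_k(a)-\mu_k(a')$.

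**Theorem 1 (Linearly many moments).**

*(i) There is an absolute constant $C_0$ such that, under Assumption 1,*

$$
\max_{1\le k\le C_0B}|\Delta_k(a,a')|^{1/k}\ \ge\ c\operatorname{dist}(a,a')\qquad\text{for all }a,a'\in\mathbb R^{2B}.
$$

*(ii) For any frequencies, there are $a,a'$ in the unit ball with $\operatorname{dist}(a,a')\ge1$ and $\Delta_k(a,a')=0$ for all $k<2B$.*

Part (i) holds in every latent dimension. The exceptional set of frequencies does not depend on $a,a'$, so the coefficients may be chosen adversarially after the draw. The proof, in Appendix A, gives $C_0=10^6$, which we have not tried to optimize.

### 4.2 The Estimator

Let $V_j=(f_x(Z),f_{yj}(Z))$ and $\Sigma=\operatorname{diag}(\sigma_x^2I,\sigma_y^2)$. Define

$$
\mathfrak m(\vartheta)=\Big(\mathbb E\big[\mathbf 1\{W=j\}V_j^\alpha\big]/\alpha!\Big)_{j\in\{0,1\},\ \alpha\in\mathbb N^{d_x+1}} .
$$

This is a continuous map into $\ell^2$. The Taylor coefficients in $\zeta$ of

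$$
\mathbf 1\{W=j\}\exp\big(\zeta^\top(X,Y)-\zeta^\top\Sigma\zeta/2\big)
$$

form an unbiased estimate of it. By Parseval's identity on the complex unit torus, their squared $\ell^2$ norm is at most $C\exp(2\|(X,Y)\|_1)$, which has bounded expectation.

Let $\hat{\mathfrak m}$ be the average of these estimates in source $\mathsf s$. Let $\hat\vartheta^{\mathsf s}$ be a measurable minimizer of $\|\hat{\mathfrak m}-\mathfrak m(\vartheta)\|$ over $\|\vartheta\|\le\sqrt mR$. The true value is feasible, so

$$
\mathbb E\|\mathfrak m(\hat\vartheta^{\mathsf s})-\mathfrak m(\vartheta^{\mathsf s})\|\le2\,\mathbb E\|\hat{\mathfrak m}-\mathfrak m(\vartheta^{\mathsf s})\|\le Cn_{\mathsf s}^{-1/2}.\tag{2}
$$

No record leaves its source. We make no claim that the minimization is computationally efficient.

### 4.3 The Minimax Rate

Let $\mathcal R^{\mathsf s}=\inf_{\hat\vartheta_x}\sup_\theta\mathbb E\operatorname{dist}(\hat\vartheta_x,\vartheta_x^{\mathsf s})$. Our main result is the following.

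**Theorem 2 (Minimax rate with a latent confounder).**

*(i) For all frequencies, transfer coefficients and sample sizes,*

$$
\mathcal R^{\mathsf s}\ \ge\ \frac14\min\Big\{R,\ \frac{\sigma_x\sqrt B}{5}\,N_{\mathsf s}^{-1/(4B)}\Big\},\qquad N_{\mathsf s}=n_{\mathsf s}+\sum_{\mathsf v\ne\mathsf s}n_{\mathsf v}(\lambda^{\mathsf v,\mathsf s})^{4B}.
$$

*(ii) Under Assumptions 1 and 2, there is a rational $\kappa\in[2B,C_0B]$, depending only on $\sigma_z\omega_1,\dots,\sigma_z\omega_B$, such that for all sample sizes*

$$
c\,n_{\mathsf s}^{-1/(2\kappa)}\ \le\ \mathcal R^{\mathsf s}\ \le\ C\,n_{\mathsf s}^{-1/(2\kappa)}.
$$

*The estimator of Section 4.2 attains the upper bound.*

The loss here is weaker than that in (1), since it concerns one block of one source and ignores the reflection. Even so, the risk stays at least $R/4$ until $N_{\mathsf s}$ exceeds $(\sigma_x^2B/25R^2)^{2B}$. Part (ii) shows that an exponent of order $1/B$ is correct. It also shows that, for fixed invertible $\Lambda$, unlimited data at the other sources change only the constant. The proof is in Appendix B.

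**Example 1.** For $B=1$, put $p=e^{-\sigma_z^2\|\omega_1\|^2/2}$. Then $\mu_1(a)=pa_1$ and $2\mu_2(a)=(1+p^4)a_1^2+(1-p^4)a_2^2$. Both $a_1$ and $a_2^2$ are therefore estimable at rate $n_{\mathsf s}^{-1/2}$. Hence $\kappa=2$, and the minimax rate is $n_{\mathsf s}^{-1/4}$.

## 5 Estimating Causal Effects

### 5.1 The Worst Case

One might expect a single average to be easy to estimate even when the structural functions are hard. Under confounding it is not.

**Theorem 3 (Lower bound for causal effects).** *Under Assumptions 1 and 2,*

$$
\inf_{\hat\tau}\sup_\theta\mathbb E|\hat\tau-\tau^{\mathsf s}|\ \ge\ c\,n_{\mathsf s}^{-1/(8B-4)}.
$$

*The same bound holds for $\tau^{\mathsf s}(x)$ at every $x$.*

The proof, in Appendix C, hides a change of the outcome function behind a change of the treatment assignment.

### 5.2 Typical Parameters

**Theorem 4 (With enough proxies).** *Let Assumption 1 hold, and let $B>d_z$ and $d_x>d_z$. There is a Lebesgue null set $\mathcal N\subset\mathbb R^{2B\times d_x}$ with the following property. If $\vartheta_x^{\mathsf s}\notin\mathcal N$, then the law of a record determines all of $\vartheta^{\mathsf s}$ up to $J$, and*

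$$
\mathbb E\operatorname{dist}(\hat\vartheta^{\mathsf s},\vartheta^{\mathsf s})\le C(\vartheta^{\mathsf s})\,n_{\mathsf s}^{-1/2}.
$$

*The plug-in estimators of $\tau^{\mathsf s}$ and of $\tau^{\mathsf s}(x)$, for each fixed $x$, have the same rate.*

The proof is in Appendix D. Theorem 3 remains true when its supremum is restricted to these identified parameters. Indeed, they are dense, estimators may be clipped to the bounded range of the effect, and the risk of a bounded estimator is continuous in $\theta$. The slow worst-case rate is therefore not caused by a failure of identification.

## 6 Conclusion

We computed the risk in (1) exactly and showed that the proxy mechanism of CausalRFF has minimax rate $n^{-\Theta(1/B)}$. Adding frequencies improves the kernel approximation, but it reduces the worst-case exponent in proportion.

Two questions remain open. We have located $\kappa$ only up to an absolute factor. For the causal effects, we have a uniform lower bound and a pointwise upper bound, but no uniform upper bound. The obstacle is that the logistic weights make the outcome moments non-polynomial in the parameters.

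## Appendix A. Proof of Theorem 1

The moments are polynomials in certain numbers that are almost surely algebraically independent. This lets us put a non-Archimedean absolute value on $\mathbb C$ under which a few terms dominate each moment. We prove part (i) for that absolute value and then transfer it to the usual one. Throughout, $K=10^6B$.

### A.1 Algebraic Form of the Moments

Let $\mathcal I=\{\pm1,\dots,\pm B\}$. Let $e_1,\dots,e_B$ be the standard basis of $\mathbb Z^B$, and put $e_{-b}=-e_b$. We work with complex Laurent polynomials $G=\sum_\nu G_\nu u^\nu$, where $\nu\in\mathbb Z^B$, and write $u_b=u^{e_b}$. A *form* is a polynomial $f=\sum_{b\in\mathcal I}f_bu_b$. With $\omega(\nu)=\sigma_z\sum_b\nu_b\omega_b$, define

$$
\psi(\nu)=e^{-\|\omega(\nu)\|^2/2},\qquad \beta(\nu,\nu')=e^{-\omega(\nu)^\top\omega(\nu')},
$$

and the linear maps $L(u^\nu)=\psi(\nu)$ and $Ju^\nu=u^{-\nu}$. Then $LJ=L$, and

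$$
\psi(le_b+\nu)=\psi(e_b)^{l^2}\beta(e_b,\nu)^l\psi(\nu).\tag{3}
$$

A real vector $a$ corresponds to the form with $f_{\pm b}=(a_b\mp\mathrm i a_{B+b})/(2\sqrt B)$, and $\mu_k(a)=L(f^k)$.

The numbers $q_{bc}=\exp(-\sigma_z^2\omega_b^\top\omega_c/2)$, for $1\le b\le c\le B$, are almost surely algebraically independent over $\mathbb Q$. To see this, note that a nonzero rational polynomial in them is a combination of exponentials of distinct quadratic forms in the frequencies. It is not identically zero along a ray on which these forms differ. Being analytic, it vanishes only on a null set, and there are countably many such polynomials.

Choose $\rho_1,\dots,\rho_B\in[1,1+1/K]$ linearly independent over $\mathbb Q$. The map $\rho(\nu)=\sum_b\nu_b\rho_b$ is then injective. Put $\rho_{-b}=-\rho_b$. Give $\mathbb Q(q)$ the monomial non-Archimedean absolute value that is trivial on $\mathbb Q$ and has $|q_{bc}|_*=e^{\rho_b\rho_c/2}$. Non-Archimedean absolute values extend to every field extension, so we extend it to $\mathbb C$. Then

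$$
|\psi(\nu)|_*=e^{\rho(\nu)^2/2},\qquad |\beta(\nu,\nu')|_*=e^{\rho(\nu)\rho(\nu')}.
$$

We write $y\sim y'$ if $|y-y'|_*<|y|_*$. The symbol $o(S)$ denotes a number $y$ with $|y|_*<S$.

For real $t$, the Gauss norm $|G|_t=\max_\nu|G_\nu|_*e^{t\rho(\nu)}$ is multiplicative. For a tuple, take the maximum over its entries. The function $t\mapsto\log|G|_t$ is convex and piecewise affine, and we call its breakpoints *kinks*. A form, or a tuple of forms, has fewer than $2B$ kinks.

Call $G$ *straight* on an open interval $I\subset(0,K)$ if it is zero or has no kink in $I\cup(-I)$. A nonzero straight polynomial has one strictly dominant term $G^+$ on $I$, and one strictly dominant term $G^-$ on $-I$. Likewise, a nonzero straight tuple of forms has leading indices $b^+$ and $b^-$. We call side $+$ *active* if $b^+>0$, and side $-$ *active* if $b^-<0$.

For $\xi\in\mathbb Z^B$, define the twisted reflections

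$$
J_\xi u^\nu=\beta(\nu,\xi)u^{-\nu},\qquad T_\xi G=\psi(\xi)^{-1}u^\xi J_\xi G .
$$

Both are linear involutions, and $J_\xi$ is multiplicative. Checking on monomials gives

$$
LT_\xi=L,\qquad T_\xi(GH)=(J_\xi G)(T_\xi H),\qquad |J_\xi G|_t=|G|_{\rho(\xi)-t}.\tag{4}
$$

### A.2 Dominant Terms

**Lemma 2.** *Let $A\neq0$ be a product of $j\le3$ forms, and let $\mathbf g\ne0$ be a tuple of forms with coefficient vectors $\mathbf g_b$. Suppose both are straight on $I$, and $[k-7,k+1]\subset I$. Let $P$ be a homogeneous rational polynomial of degree $k-j$. Then*

$$
L\big(A\,P(\mathbf g)\big)=\sum_{\pm\text{ active}}P(\mathbf g_{b^\pm})\,L\big(A^\pm u_{b^\pm}^{k-j}\big)+o(S),
$$

*where*

$$
S=\max_{\pm\text{ active}}|\mathbf g_{b^\pm}|_*^{k-j}\,\big|L\big(A^\pm u_{b^\pm}^{k-j}\big)\big|_*\ \ge\ |A|_0\,|\mathbf g|_0^{k-j}.
$$

*Proof.* The function $U(t)=\log(|A|_t|\mathbf g|_t^{k-j})$ is a maximum of affine functions with slopes $\rho(\nu)+(k-j)\rho_b$, where $\nu$ is an exponent of $A$. Each slope has the sign of $b$ and magnitude in $[k-7,k+1]$.

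At a maximizer of $U(t)-t^2/2$, any affine function attaining $U(t)$ has slope $t$. So the maximizer lies in $\pm I$. It equals $\rho(\pi^\pm)$ for an active side, where $\pi^\pm$ is the exponent of $A^\pm u_{b^\pm}^{k-j}$. Evaluating at these points gives $S=\max_te^{U(t)-t^2/2}\ge e^{U(0)}$.

Put $G=AP(\mathbf g)$. For any $\nu$, taking $t=\rho(\nu)$ gives

$$
|G_\nu\psi(\nu)|_*\le|G|_te^{-t^2/2}\le e^{U(t)-t^2/2}.
$$

Thus every exponent other than an active $\pi^\pm$ contributes $o(S)$. On $\pm I$, the difference $G-P(\mathbf g_{b^\pm})A^\pm u_{b^\pm}^{k-j}$ has norm less than $e^{U(t)}$. Taking $t=\rho(\pi^\pm)$ gives the remaining contributions. ∎

A *term* is a sequence $k\mapsto\gamma\binom kj r^k\psi(e_b)^{k^2}$ with $\gamma,r\ne0$ and $0\le j\le3$. Its *size* is the function $k\mapsto|\gamma r^k\psi(e_b)^{k^2}|_*$. Two terms are *alike* if they share $j$ and $\psi(e_b)$, and $r\sim r'$. They *cancel* if in addition $\gamma\sim-\gamma'$.

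**Lemma 3.** *Consider between one and six terms, no three of them alike. At least one of the following holds.*

*(a) Among any 800 consecutive integers there is a $k$ at which the absolute value of the sum equals the largest size.*

*(b) For one of the size functions that occur, every term of that size cancels with another term.*

*Proof.* The logarithms of the sizes are quadratics in $k$, and the distinct ones meet at no more than 30 real points in total. So any 800 consecutive integers contain 24 consecutive ones on which a single size function strictly exceeds the others.

Divide the sum by $\gamma r^k\psi(e_b)^{k^2}$ for a term of that size. Reduce to the residue field, which has characteristic zero. The result is a combination of sequences $\binom kj\bar r^k$ with $j\le3$ and at most six nonzero bases $\bar r$. These sequences are linearly independent on 24 consecutive integers. Either the result is nonzero at one of these integers, as (a) requires, or all its coefficients vanish, which is (b). ∎

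We will repeatedly meet the pair of terms

$$
\binom kj g_{\pm b}^{k-j}\,L\big(A^\pm u_{\pm b}^{k-j}\big).\tag{5}
$$

Let $\nu^\pm$ be the exponents of $A^\pm$. By (3), this pair cancels only if

$$
g_b\,\beta(e_b,\nu^++\nu^-)\sim g_{-b}\qquad\text{and}\qquad L(A^+)\sim-L(A^-).\tag{6}
$$

### A.3 An Interval without Kinks

**Lemma 4.** *For any forms $f,f'$, there is an open interval $I\subset(0,K)$ of length 6000 with the properties below. They hold for $g=(f+f')/2$ and $h=(f-f')/2$, and also when $f'$ is replaced by $Jf'$.*

*(a) The tuple $(g,h)$ and the forms $h$, $g-Jg$ and $h+Jh$ are straight on $I$.*

*(b) Let $h^\circ$ arise from $h$ by setting one coefficient to zero and changing one other, and let $|\rho(\xi)|\le3$. Then $h^\circ$ and $g-J_\xi g$ are straight on a common subinterval $I'$ of length 810, at distance at least 3 from the ends of $I$.*

*Proof.* We first prove a counting bound. Fix a form and a partition of $\mathcal I$ into classes. The forms obtained by deleting at most two classes have at most $32B$ distinct kinks in total.

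To see this, keep each class independently with probability $1/2$. A given kink is a kink of the random form whenever its deleted classes are dropped and the classes of two monomials meeting there are kept. This has probability at least $1/16$. The random form has fewer than $2B$ kinks, and the bound follows.

Apply this to $h$ with singleton classes. For $g$, use the classes

$$
\mathcal S_\xi=\{b:\ |g_b|_*=|(J_\xi g)_b|_*\ne0\}
$$

and one further class for the remaining indices. Since $|(J_\xi g)_b|_*=|g_{-b}|_*e^{-\rho_b\rho(\xi)}$, the sets $\mathcal S_\xi$ are disjoint and closed under negation.

Let $g^\xi$ be $g$ with $\mathcal S_\xi$ deleted, and let $v^\xi$ be the restriction of $g-J_\xi g$ to $\mathcal S_\xi$. The forms $v^\xi$ have disjoint supports, so they have at most $2B$ kinks in total. Outside $\mathcal S_\xi$ no cancellation occurs, and therefore

$$
|g-J_\xi g|_t=\max\{|v^\xi|_t,\ |g^\xi|_t,\ |g^\xi|_{\rho(\xi)-t}\}.\tag{7}
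$$

Collect the kinks of the two deletion families, of all $v^\xi$, and of $(g,h)$, $g-Jg$ and $h+Jh$. Doing so for both $f'$ and $Jf'$ gives at most $144B$ points. Some interval $I\subset(0,K)$ of length 6000 avoids their absolute values. This proves (a).

For (b), shorten $I$ by 3 at each end. On each side, $h^\circ$ has at most one kink, and by (7) the form $g-J_\xi g$ has at most two. The absolute values of these six points leave a subinterval of length at least $5994/7>810$. ∎

### A.4 The Non-Archimedean Inequality

**Lemma 5.** *For any complex forms $f,f'$, there is $1\le k\le K$ such that*

$$
|L(f^k-f'^k)|_*\ge D^k,\qquad D=\min\{|f-f'|_0,\ |f-Jf'|_0\}.
$$

*Proof.* Assume $D>0$. Take $I$ from Lemma 4 and fix $t_0\in I$. Replacing $f'$ by $Jf'$ if necessary, we may assume

$$
\max_\pm|f-f'|_{\pm t_0}\le\max_\pm|f-Jf'|_{\pm t_0}.\tag{8}
$$

With $g,h$ as in Lemma 4,

$$
f^k-f'^k=\Phi_k(g,h):=2\sum_{j\text{ odd}}\binom kj g^{k-j}h^j .
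$$

The proof has four parts.

**(I) The first expansion.** Apply Lemma 2 with $A=h$ and $\mathbf g=(g,h)$. An active side with leading index $b$ is of one of two kinds.

- It is *separated* if $|h_b|_*\ge|g_b|_*$. It then contributes $(f_b^k-f_b'^k)\psi(e_b)^{k^2}$, and $f_b\not\sim f_b'$. This gives at most two terms with $j=0$. If one base is smaller than the other, we absorb it into the remainder.
- Otherwise it is *close*, and $|h|_t<|g|_t$ throughout that side. Up to the remainder, it contributes the single term $2k\,g_b^{k-1}L(h^\pm u_b^{k-1})$, with $j=1$.

If Lemma 3(a) holds for these terms, then $|L(f^k-f'^k)|_*=S\ge|h|_0^k\ge D^k$ for some $k$, and we are done.

So suppose Lemma 3(b) holds. Terms from the same side are never alike. Hence both sides are active and of the same kind, and $b^\pm=\pm b$ for some $b>0$.

**(II) The sides are not separated.** Suppose they are. Then $M=\max\{|f_{\pm b}|_*,|f'_{\pm b}|_*\}$ is the same on both sides. All retained terms have the same size, so each cancels with a term of opposite sign from the other side. Therefore

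$$
|f_b-f'_{-b}|_*<M,\qquad |f_{-b}-f'_b|_*<M.
$$

At $\pm t_0$, every monomial of $f$ or $Jf'$ with index other than $\pm b$ has norm below $Me^{t_0\rho_b}$. Thus $|f-Jf'|_{\pm t_0}<Me^{t_0\rho_b}=|f-f'|_{\pm t_0}$, contradicting (8).

Both sides are therefore close. Write $h^+=h_cu_c$ and $h^-=h_du_d$, and put $\xi=e_c+e_d$. By (6),

$$
g_b\,\beta(e_b,\xi)\sim g_{-b},\qquad h_c\psi(e_c)\sim-h_d\psi(e_d).\tag{9}
$$

In particular $c\ne d$, and $(J_\xi g)_{\pm b}\sim g_{\pm b}$. We now remove this cancellation using a symmetry of $L$.

**(III) The case $\xi=0$.** Put $\tilde g=Jg$ and $\tilde h=-Jh$. Since $\Phi_k$ is odd in its second argument and $LJ=L$,

$$
2L(f^k-f'^k)=L\big(\Phi_k(\tilde g,h)-\Phi_k(\tilde g,\tilde h)\big)+L\big(\Phi_k(g,h)-\Phi_k(\tilde g,h)\big).
$$

As polynomials in $(g,\tilde g,h,\tilde h)$, the two differences are divisible by

$$
A_1=h-\tilde h=h+Jh\qquad\text{and}\qquad A_2=(g-Jg)h,
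$$

respectively. This tuple is straight on $I$ with leading indices $\pm b$. After division by $g_{\pm b}$, its leading coefficient vectors reduce to $(1,1,0,0)$. So Lemma 2 gives, for each nonzero $A_j$, a nonzero rational multiple of the pair (5).

Neither pair cancels. For $j=1$ we have $JA_1=A_1$, so $L(A_1^+)=L(A_1^-)$. For $j=2$, the form $g-Jg$ changes sign under $J$, and (9) gives $h_{-c}\sim-h_c$. Hence $L(A_2^+)\sim L(A_2^-)$. Both statements contradict the second condition in (6).

Thus Lemma 3(a) holds. Since $f-Jf'=(g-Jg)+(h+Jh)$, at least one $A_j$ is nonzero, and for some $k$

$$
|L(f^k-f'^k)|_*\ \ge\ \max\{|h+Jh|_0,\ |g-Jg|_0\}\,|h|_0^{k-1}\ \ge\ D^k .
$$

**(IV) The case $\xi\ne0$.** Here $T_\xi u_c=\big(\psi(e_c)/\psi(e_d)\big)u_d$. Put

$$
h^*=h_c(u_c-T_\xi u_c),\qquad h^\circ=h-h^* .
$$

Then $T_\xi h^*=-h^*$ and $h^\circ_c=0$. By (9) we have $h_d^*\sim h_d$, so $h^*$ is straight on $I$. By (4), $L(g^{k-1}h^*)=-L((J_\xi g)^{k-1}h^*)$. Consequently

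$$
\tfrac12L(f^k-f'^k)=kL(g^{k-1}h^\circ)+\tfrac k2L\Big(\big(g^{k-1}-(J_\xi g)^{k-1}\big)h^*\Big)+L\Big(\sum_{j\ge3\text{ odd}}\binom kj g^{k-j}h^j\Big).
$$

Take $I'$ from Lemma 4(b). Apply Lemma 2 on $I'$ to the three summands, with

$$
A_1=h^\circ,\qquad A_2=(g-J_\xi g)h^*,\qquad A_3=h^3,
$$

and the tuples $(g)$, $(g,J_\xi g)$ and $(g,h)$. All three tuples are straight with leading indices $\pm b$. For $J_\xi g$ this follows from (4) and $|\rho(\xi)|\le3$. Each nonzero $A_j$ yields the pair (5).

Suppose one of these pairs cancels. Taking absolute values in (6) and (9), and using the injectivity of $\rho$, gives $\nu^++\nu^-=\xi$. Each value of $j$ leads to a contradiction.

- For $j=1$, since $c\ne\pm d$, we get $\{\nu^+,\nu^-\}=\{e_c,e_d\}$. But $h_c^\circ=0$.
- For $j=2$, we have $T_\xi A_2=A_2$. So $\nu^-=\xi-\nu^+$ implies $A_2^-=T_\xi A_2^+$. Then $L(A_2^-)=L(A_2^+)$, contrary to (6).
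- For $j=3$, we have $\nu^++\nu^-=3\xi\ne\xi$.

Thus Lemma 3(a) holds. The third pair is always present, and its larger size is at least $|h|_0^k\ge D^k$. ∎

### A.5 Proof of Part (i)

We use the following standard fact. *If $\mathcal X$ is an irreducible complex affine variety and $\mathcal U\subset\mathcal X$ is nonempty and Zariski open, then $\mathcal U$ is dense in $\mathcal X$ for $|\cdot|_*$.*

Here is a proof. Fix $x_0\in\mathcal X$ and a Noether normalization $p:\mathcal X\to\mathbb C^l$. Choose $y_i\to p(x_0)$ outside the proper closed set $p(\mathcal X\setminus\mathcal U)$. Every regular function on $\mathcal X$ has a monic minimal polynomial over $\mathbb C[y]$, whose roots at $y$ are exactly its values on $p^{-1}(y)$.

Take a regular function $F$ that is 0 at $x_0$ and 1 at the other points of its fibre. The product of its roots at $y_i$ tends to 0, so $F(x_i)\to0$ for some $x_i\in p^{-1}(y_i)$. For each coordinate $z$, the function $(1-F)(z-z(x_0))$ vanishes on the whole fibre of $x_0$, so all its roots at $y_i$ tend to 0. Hence $x_i\to x_0$, which proves the fact.

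Now suppose part (i) fails. By homogeneity, there is a sequence of real pairs with $\Delta_k\to0$ for all $k\le K$ and $\operatorname{dist}\to\infty$, in the usual absolute value. Along a subsequence, two fixed coefficients $(f-f')_c$ and $(f-Jf')_d$ tend to infinity. So the origin lies in the Zariski closure of the image of the map

$$
(f,f')\mapsto\Big(\big(L(f^k-f'^k)\big)_{k\le K},\ \frac1{(f-f')_c},\ \frac1{(f-Jf')_d}\Big),
$$

defined on all complex pairs with nonzero denominators.

This closure is irreducible, and by Chevalley's theorem the image contains a nonempty Zariski open subset of it. By the fact above, some point of the image has all coordinates with $|\cdot|_*<1$. The corresponding pair has $D>1$ and $|L(f^k-f'^k)|_*<1$ for every $k\le K$. This contradicts Lemma 5. ∎

### A.6 Proof of Part (ii)

Fix $a_0$ with $Ja_0=-a_0$ and $\|a_0\|=1/2$. Apply the Borsuk–Ulam theorem to the map $v\mapsto(\mu_k(a_0+v))_{1\le k<2B}$ on the sphere $\|v\|=1/2$ in $\mathbb R^{2B}$. It gives $v$ such that $a=a_0+v$ and $a'=a_0-v$ share these moments. We have $\|a-a'\|=1$. Also $\|a-Ja'\|=\|2a_0+v+Jv\|\ge1$, because $v+Jv$ is orthogonal to $a_0$. ∎

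## Appendix B. Proof of Theorem 2

### B.1 Two Preliminary Results

We use Le Cam's two-point bound in the following form. If two data distributions have Kullback–Leibler divergence at most $1/2$, the minimax risk is at least a quarter of the distance between their targets. The divergence is additive over records and is bounded by $\chi^2$. The next lemma is the usual Hermite bound (Cai and Low, 2011; Wu and Yang, 2020).

**Lemma 6.** *Let $|U|,|U'|\le\epsilon$ and $\bar u=\mathbb EU'$. Let $\varepsilon$ be an independent standard Gaussian. Then*

$$
\chi^2(U+\varepsilon\,\|\,U'+\varepsilon)\le e^{\epsilon^2/2}\sum_{k\ge1}\frac{\big(\mathbb E(U-\bar u)^k-\mathbb E(U'-\bar u)^k\big)^2}{k!}.
$$

*Proof.* Translate both variables by $-\bar u$. Relative to the standard Gaussian, the first density is $\sum_k\mathbb E(U-\bar u)^k\mathrm{He}_k/k!$, and similarly for the second. By Jensen's inequality the second is at least $e^{-\operatorname{Var}(U')/2}\ge e^{-\epsilon^2/2}$. Orthogonality of the Hermite polynomials gives the bound. ∎

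**Lemma 7.** *Under Assumption 1, there are an integer $K_1$ and a rational $\kappa\in[2B,K]$ with the following properties. Write $\eta(a,a')=\max_{k\le K_1}|\Delta_k(a,a')|$. For each $r>0$, on the set $\|a\|,\|a'\|\le r$:*

*(a) $|\Delta_k|\le C^k\eta$ for every $k\ge1$;*

*(b) $\operatorname{dist}(a,a')\le C\eta^{1/\kappa}$;*

*(c) for every $\delta\in(0,1]$, some pair has $\eta\le\delta$ and $\operatorname{dist}(a,a')\ge c\,\delta^{1/\kappa}$.*

*Proof.* Let $G_1,\dots,G_l$ be a lexicographic Gröbner basis of the ideal generated by all the $\Delta_k$. Choose $K_1\ge K$ so that each $G_i$ is a polynomial combination of $\Delta_1,\dots,\Delta_{K_1}$. Then $|G_i|\le C\eta$ on our set.

Give the $4B$ variables weights $\varrho_1\gg\dots\gg\varrho_{4B}\ge r$, and put $\|P\|_\varrho=\sum_\alpha|P_\alpha|\varrho^\alpha$. We can choose the weights so that the leading term $\mathrm{LT}(G_i)$ has at least twice the norm of the rest of $G_i$. A division step that removes a term of norm $s$ then lowers the norm of the remainder by at least $s/2$. So division yields $\Delta_k=\sum_iQ_iG_i$ with

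$$
\sum_i\|Q_i\|_\varrho\,\|\mathrm{LT}(G_i)\|_\varrho\le2\|\Delta_k\|_\varrho\le4\Big(\sum_j\varrho_j\Big)^k .
$$

Since $|Q_i|\le\|Q_i\|_\varrho$ on our set, (a) follows.

Let $\varpi_r(\delta)$ be the largest value of $\operatorname{dist}$ on our set subject to $\eta\le\delta$. This function is bounded, nondecreasing and semialgebraic. Theorem 1(i), together with a rescaling of the pair in Theorem 1(ii), gives

$$
c\,\delta^{1/(2B)}\le\varpi_r(\delta)\le C\delta^{1/K}\qquad(0<\delta\le1).
$$

A positive semialgebraic function of one variable is asymptotic at $0$ to a constant times a rational power (Bochnak et al., 1998). Hence $\varpi_r(\delta)\asymp\delta^{1/\kappa}$ on $(0,1]$ for a rational $\kappa\in[2B,K]$. This gives (b) and (c). Finally, homogeneity gives $\varpi_r\le\varpi_{tr}\le t\varpi_r$ for $t\ge1$, so $\kappa$ does not depend on $r$. ∎

### B.2 Proof of Part (i)

Let $\epsilon$ be the minimum in the statement, and take $a,a'$ from Theorem 1(ii). Set the first column of $\theta_x^{\mathsf s}$ to $\epsilon a$ or $\epsilon a'$, and all other parameters to zero. The two targets are at distance at least $\epsilon$.

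In source $\mathsf v$, only the first proxy depends on this choice. In units of $\sigma_x$, its signal is bounded by $\epsilon_{\mathsf v}=\lambda^{\mathsf v,\mathsf s}\epsilon/\sigma_x$. Put $l=2B$, so that $\epsilon_{\mathsf v}^2\le l/50$. The first $l-1$ moments agree, and Lemma 6 gives

$$
\chi^2_{\mathsf v}\le4e^{l/100}\sum_{k\ge l}\frac{(4\epsilon_{\mathsf v}^2)^k}{k!}\le8\Big(\frac{11\epsilon_{\mathsf v}^2}{l}\Big)^l .
$$

The total divergence is therefore at most

$$
8N_{\mathsf s}\Big(\frac{11\epsilon^2}{l\sigma_x^2}\Big)^l\le8\Big(\frac{11}{50}\Big)^l<\frac12 .
$$

Le Cam's bound completes the proof. ∎

### B.3 Proof of Part (ii)

*Lower bound.* Take a pair from Lemma 7(c) with $r=R/\|\Lambda^{-1}\|$. By Assumption 2, there are admissible parameters for which the first column of $\vartheta_x^{\mathsf s}$ is $a$ or $a'$, and every other column of every $\vartheta^{\mathsf v}$ is zero.

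By Lemma 7(a) and the binomial formula, the $k$th moment difference in Lemma 6 is at most $C^k\delta$. So the total divergence is at most $Cn_{\mathsf s}\delta^2$. Taking $\delta$ to be a small multiple of $n_{\mathsf s}^{-1/2}$ gives the lower bound.

*Upper bound.* Consider any $\vartheta,\vartheta'$ of norm at most $\sqrt mR$. Put $E_1=\vartheta_x-\vartheta_x'$ and $E_2=\vartheta_x-J\vartheta_x'$. Choose top right singular vectors $v_1,v_2$ of these matrices with $v_1^\top v_2\ge0$, and let $v=(v_1+v_2)/\|v_1+v_2\|$.

Then $v^\top v_i\ge1/\sqrt2$, so $\|E_iv\|\ge\|E_i\|/\sqrt{2d_x}$ for both $i$. Lemma 7(b) gives

$$
\operatorname{dist}(\vartheta_x,\vartheta_x')\le\sqrt{2d_x}\,\operatorname{dist}(\vartheta_xv,\vartheta_x'v)\le C\|\mathfrak m(\vartheta)-\mathfrak m(\vartheta')\|^{1/\kappa}.
$$

The last step uses that $\mu_k(\vartheta_xv)$, for $k\le K_1$, is a combination of finitely many coordinates of $\mathfrak m(\vartheta)$ with bounded coefficients. Now apply (2) and Jensen's inequality. ∎

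## Appendix C. Proof of Theorem 3

For $a,\gamma\in\mathbb R^{2B}$, define

$$
M_k(a,\gamma)=\mathbb E\big[\varphi(\gamma^\top\phi(Z))\,(a^\top\phi(Z))^k\big],\qquad \Psi(a,\gamma)=\big(\mu_1(a),M_0,\dots,M_{4B-3}\big)\in\mathbb R^{4B-1}.
$$

**(I) The differential of $\Psi$ is surjective at some point $(a,0)$.** We use the notation of Appendix A.1. Let $f$ be the form of $a$, and let $h$ and $v$ be the forms of the increments of $a$ and $\gamma$. The differential has a first row $L(h)$, followed by the rows

$$
\tfrac k2L(f^{k-1}h)+\tfrac14L(f^kv),\qquad 0\le k\le4B-3 .
$$

Its minors are polynomials in $f$, and the real vectors $a$ are Zariski dense among complex forms. So it suffices to prove full rank over $\mathbb C$ at $f=u_1$.

Use the columns $v=u_c$ for $c\in\mathcal I$, and $h=u_c$ for $c\ne1$. Put $r_c=\beta(e_1,e_c)$ and $t=r_{-1}=1/r_1$. The $r_c$ are distinct positive numbers, and $t$ is transcendental over $\mathbb Q(r_2,\dots,r_B)$. By (3), after rescaling rows and columns, the entries are as follows.

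- In the $v$-columns, the first row is $0$ and row $k$ is $r_c^k$.
- In the $h$-columns, the first row is $1$ and row $k$ is $k\,t^kr_c^{k-1}$.

Expand the determinant along the $h$-columns. A nonzero summand assigns to these columns the first row and a set $\mathcal S\subset\{2,\dots,4B-3\}$ of $2B-2$ further rows. Let $\mathcal S^c$ be its complement in $\{0,\dots,4B-3\}$. The summand is

$$
\pm\Big(\prod_{k\in\mathcal S}k\,t^k\Big)\ \det\big(r_c^{\,j}\big)_{j\in\{0\}\cup(\mathcal S-1),\ c\ne1}\ \det\big(r_c^{\,k}\big)_{k\in\mathcal S^c,\ c\in\mathcal I}.
$$

Generalized Vandermonde determinants with distinct positive nodes are nonzero. Hence the lowest power of $t$ is $0$ in the first determinant and $-\max\mathcal S^c$ in the second. The summand has lowest power $\sum_{k\in\mathcal S}k-\max\mathcal S^c$.

This number is minimized only by $\mathcal S=\{2,\dots,2B-1\}$, which is empty when $B=1$. So the full determinant is a nonzero Laurent polynomial in $t$, and it does not vanish.

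**(II) The two hypotheses.** By the submersion theorem, there is $(a',\gamma')$ arbitrarily close to $(a,0)$ with the same $M_0,\dots,M_{4B-3}$ and with $\mu_1(a')\ne\mu_1(a)$. Fix such a point. Set

$$
(\vartheta_{y1}^{\mathsf s},\vartheta_w^{\mathsf s})=(\epsilon a,0)\qquad\text{or}\qquad(\epsilon a',\gamma'),
$$

and set every other column of every $\vartheta^{\mathsf v}$ to zero. By Assumption 2, both choices are admissible when $\gamma'$ and $\epsilon$ are small.

Under both choices, $X$ is independent noise, $\Pr(W=1)=1/2$, and $Y$ is noise given $W=0$. Given $W=1$, the signal in $Y$ is $O(\epsilon)$, and its first $4B-3$ moments agree. By Lemma 6, the total divergence is at most $Cn_{\mathsf s}\epsilon^{8B-4}$.

The two values of $\tau^{\mathsf s}$ differ by $\epsilon|\mu_1(a)-\mu_1(a')|$, and $\tau^{\mathsf s}(x)=\tau^{\mathsf s}$ under both. Take $\epsilon$ to be a small multiple of $n_{\mathsf s}^{-1/(8B-4)}$ and apply Le Cam's bound. ∎

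## Appendix D. Proof of Theorem 4

We drop the superscript $\mathsf s$.

**(I) The null set.** Almost surely, $\omega_1,\dots,\omega_{d_z}$ form a basis, and $\omega_{d_z+1}=\sum_bt_b\omega_b$ with $1,t_1,\dots,t_{d_z}$ rationally independent. Then $\omega_b^\top(z-z')\in2\pi\mathbb Z$ for all $b$ forces $z=z'$. So $\phi$ is injective.

For fixed $z$, the pairs $(z',\vartheta_x)$ with $z'\ne z$ and $\vartheta_x^\top(\phi(z)-\phi(z'))=0$ form a manifold of dimension $d_z+(2B-1)d_x<2Bd_x$. Its projection onto $\vartheta_x$ is null. By Fubini's theorem, for almost every $\vartheta_x$, almost every $z$ is the only preimage of $f_x(z)$.

For such $\vartheta_x$, the variable $Z$ is almost surely a measurable function of the bounded vector $f_x(Z)$. Polynomials are dense in $L^2$ of a compactly supported law. So for bounded $H$,

$$
\mathbb E[H(Z)f_x(Z)^\alpha]=0\ \text{ for all }\alpha\quad\Longrightarrow\quad H(Z)=0\ \text{ a.s.}\tag{10}
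$$

By Theorem 1, the polynomial map $a\mapsto(\mu_k(a))_{k\le K}$ is at most two-to-one. By the constant rank theorem, its differential is injective outside a proper algebraic set. Let $\mathcal N$ consist of those $\vartheta_x$ for which (10) fails or some column lies in this algebraic set.

**(II) Identification.** Let $\vartheta_x\notin\mathcal N$, and suppose $\mathfrak m(\vartheta')=\mathfrak m(\vartheta)$. By Appendix B.3, after reflecting $\vartheta'$ if necessary, $\vartheta_x'=\vartheta_x$. Then (10) shows that the two parameters give the same functions

$$
\varphi(f_w),\qquad \varphi(f_w)f_{y1},\qquad (1-\varphi(f_w))f_{y0}.\tag{11}
$$

The function $\varphi$ is injective with values in $(0,1)$, and the coordinates of $\phi$ are linearly independent. Hence $\vartheta'=\vartheta$.

**(III) The rate.** Suppose every coordinate of $\mathfrak m$ has zero derivative at $\vartheta$ in a direction $\dot\vartheta$. By the choice of $\mathcal N$, we have $\dot\vartheta_x=0$. By (10), the derivatives of the three functions in (11) vanish. Since $\varphi'>0$, this gives $\dot\vartheta_w=0$, and then $\dot\vartheta_{y0}=\dot\vartheta_{y1}=0$.

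So finitely many coordinates of $\mathfrak m$ form an immersion at $\vartheta$, and by symmetry at $J\vartheta$. Near these two points,

$$
\operatorname{dist}(\vartheta',\vartheta)\le C(\vartheta)\,\|\mathfrak m(\vartheta')-\mathfrak m(\vartheta)\|.
$$

By (II), continuity and compactness, this inequality extends to the whole ball $\|\vartheta'\|\le\sqrt mR$. The bound on the parameters now follows from (2). Finally, $\tau$ and $\tau(x)$ are smooth, $J$-invariant functions of $\vartheta$, so they are Lipschitz for $\operatorname{dist}$ on that ball. ∎
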